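# To Look Back or to Look Ahead? A sharp welfare comparison of voting rules in the presence of a threat

Claude

*Autonomous unpublished manuscript*

**Abstract**

An incumbent who privately knows her competence decides whether to pay to avert a possible disaster. Fishman and Klunover (2020) showed that backward looking voting yields better policy than forward looking voting. Their voter is ex ante indifferent between the two policies, infers competence from the policy alone, and is not credited with any gain from electing a better politician. We remove these three restrictions in a two-term model in which the incumbent is mainly office motivated and the challenger comes from the same population. Under their assumptions on what voters observe, we give at most three backward looking rules, independent of the distribution of competence, the best of which does at least as well as every equilibrium with a fully Bayesian voter, provided that the weight on the second term is at most an explicit constant δ\* ≥ 2. With their two types of politician and a positive signal density, the advantage is strict unless the voter is ex ante indifferent. For every informative finite observation structure and every positive weight, we determine exactly which finite sets of rules offer such a guarantee. Above δ\*, none does.

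## 1. Introduction

A politician who is warned of a flood can reinforce the levees or hope that they hold. At the next election, voters see what she did and learn something about whether it was needed. They can use this record to reward a decision that looks right in hindsight, or they can use it to estimate how well she will handle the next threat. We ask which use serves them better.

Fishman and Klunover (2020), henceforth FK, argue for the first. In their model a backward looking voter induces a competent incumbent to use her information, whereas a forward looking voter induces all incumbents to pool. Their welfare comparison has three limitations. It is proved only for an *action neutral* voter, who is indifferent between the policies at the prior. The forward looking voter estimates competence from the policy and disregards what the outcome says about it. Finally, welfare omits the benefit of selecting a competent politician, which is the reason to look forward.

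We allow any cost of prevention, let the forward looking voter update on the whole record, and add a second term with weight δ. We keep FK's two states and two policies, and we draw the challenger from the same population as the incumbent. There may be any finite number of types, each with an arbitrary signal. Politicians may also care about policy, up to an explicit bound.

Our main result, Proposition 3, identifies a short list of backward looking rules that depends neither on the prior nor on the distribution of competence. If δ is at most an explicit constant δ\*, the best rule on the list does at least as well as every forward looking equilibrium. Under FK's assumptions on what is observed, the list consists of at most three rules: the two that appear in their paper, and one that is calibrated to the cost of prevention. The constant δ\* is never below 2, so all ordinary discounting is covered. The result is sharp in two ways. For δ > 0, every finite list with this guarantee must contain ours, up to rules that give the same incentives. For δ > δ\*, no finite list has it.

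With FK's two types, a positive signal density and δ ≤ δ\*, the advantage of looking backward is strict exactly when the voter is *not* action neutral. For an action neutral voter, full rationality admits an equilibrium with first-best policy, and only the calibrated backward looking rule keeps up with it. We also complete FK's own comparison for voters who are not action neutral.

Section 2 sets out the model. Sections 3 and 4 study the two kinds of voter, and Section 5 compares them. Section 6 returns to FK's two types and examines the role of voter preferences. Section 7 concludes.

**Related Literature**

The view of elections as sanctions goes back to Barro (1973) and Ferejohn (1986). Fearon (1999) stressed that a rational voter who faces heterogeneous politicians must vote to select. Canes-Wrone et al. (2001) and Prat (2005) show how the wish to appear competent distorts decisions. Ashworth and Bueno de Mesquita (2014) and Lockwood (2016) show that departures from voter rationality can be beneficial. Benoît and Dubra (2007) and Gailmard and Patty (2019) explain why elected officials may provide too little prevention.

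The tension between discipline and selection is also studied by Dominguez-Martinez et al. (2008), for corporate boards, and by Babichenko (2026). The latter shows that, in a repeated two-action problem with unobserved counterfactuals, no scoring test both identifies the better informed of two agents and guarantees more than half of the optimal welfare. It is immediate that a voter who can commit to any rule, tailored to the population, can match any equilibrium. Our question is whether a fixed finite set of rules can do so for all populations at once. To our knowledge, this has not been answered before.

Several ingredients have precedents. Guessing by uninformed experts appears in Backus and Little (2020), and actions that conceal the state appear in Liu and Sanyal (2012). Our backward looking rules are likelihood ratio tests in the sense of Neyman and Pearson (1933). Lemma 3 adapts to imperfect observation the finding of Li et al. (2022) that a bounded scoring rule rewards information most when it has a single kink at the prior. Deb et al. (2018) study a related problem of screening forecasters.

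## 2. The model

The state $S$ is bad ($B$) with probability $p\in(0,1)$ and good ($G$) otherwise. The incumbent either acts ($a$) or does not ($na$). The voter's utility in a term is

$$
u=\begin{cases}1-k,&\text{after } a,\\ 0,&\text{after } na \text{ in state } B,\\ 1,&\text{after } na \text{ in state } G,\end{cases}\tag{1}
$$

where $k\in(0,1)$ is the cost of prevention. If $B$ has probability $x$, his gain from action is $x-k$. Up to scale, (1) is FK's general utility function (1′). The voter is *pro action* if $k<p$, *action neutral* if $k=p$, and *against action* if $k>p$.

*Politicians.* There are finitely many types $\theta$, drawn independently of $S$ with probabilities $q_\theta>0$. The incumbent knows her type and observes a private signal. We identify the signal with her posterior probability $x$ of $B$, which has an arbitrary distribution $F_\theta$ on $[0,1]$ with mean $p$. She maximizes her probability of reelection plus $\lambda_\theta$ times the voter's first-term utility, where $0\le\lambda_\theta\le\bar\lambda$.

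A *population* consists of $p$ and the triples $(q_\theta,F_\theta,\lambda_\theta)$. It is *basic* if it has FK's two purely office motivated types. The competent type has probability $q\in(0,1)$ and a density $f$ that is positive on $(0,1)$. The incompetent type always has $x=p$.

*Records.* The voter observes a record $h$ from a finite set. The record shows the policy and possibly some evidence about the state. Given that policy, $h$ occurs in state $S$ with probability $P_S(h)$, independently of $\theta$ and $x$. We discard records that are impossible in both states. Let

$$\ell_1>\ell_2>\dots>\ell_N$$

be the distinct values of the likelihood ratio $P_B(h)/P_G(h)\in[0,\infty]$. We assume that some record is informative, so that $N\ge2$ and $\ell_1>1>\ell_N$.

Under *FK monitoring*, the state is always revealed after $na$, and is revealed with probability $1-y$ after $a$. For $y>0$ the likelihood ratios are $\infty$, $1$ and $0$.

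*The second term.* The challenger is an independent draw from the same population. The winner of the election faces an independent copy of the threat, receives a fresh signal, and does what is best for the voter. Relative to inaction, type $\theta$ is then worth

$$v_\theta=\int (x-k)^+\,dF_\theta(x).$$

Let $\bar v$ be the population mean of $v_\theta$, and let $w_\theta=v_\theta-\bar v$ be her advantage over the challenger. The second term has weight $\delta\ge0$. We allow $\delta>1$, since the future may be longer than the present.

**Timeline**

Nature draws the state, type and signal → the incumbent chooses a policy → the voter sees the record and votes → the winner serves the second term.

*Strategies and welfare.* A strategy $\pi(\theta,x)$ is a probability of acting. A *voting rule* $r(h)$ is a probability of reelection. Put $\varphi_r(h)=r(h)$ if $h$ shows action and $\varphi_r(h)=1-r(h)$ otherwise. One can read $\varphi_r(h)$ as the probability of the verdict "action was needed", with the incumbent reelected when her policy agrees with the verdict. Acting raises her probability of reelection by

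$$
\Delta_r(x)=\sum_h\varphi_r(h)\big[xP_B(h)+(1-x)P_G(h)\big]-1,\tag{2}
$$

where the sum runs over the records of both policies. This function is affine, takes values in $[-1,1]$, and satisfies $\Delta_{1-r}=-\Delta_r$. A strategy is a best reply to $r$ if it acts when $\Delta_r(x)+\lambda_\theta(x-k)$ is positive and does not act when it is negative.

We measure welfare relative to inaction in the first term followed by election of the challenger. The probability of reelection after $na$ is affine in $x$, so its expectation is the same for every type. Since $E[w_\theta]=0$, welfare is therefore

$$
W(\pi,r)=E[\pi\,(x-k)]+\delta\,T(\pi,r),\qquad T(\pi,r)=E[w_\theta\,\pi\,\Delta_r(x)].\tag{3}
$$

The first term is the *policy payoff*, which is at most $\bar v$. We call $T$ the *selection gain*. Two rules are *equivalent* if they have the same $\Delta_r$. Equivalent rules have the same best replies and give the same welfare.

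## 3. Backward looking voters

A backward looking voter asks whether the evidence is strong enough to show that action was needed, and he reelects the incumbent if her policy agrees with his answer. Formally, for $b\in[0,N]$, the *backward looking rule* $r_b$ has

$$\varphi_{r_b}(h)=\min\{1,(b-j+1)^+\}\quad\text{when }P_B(h)/P_G(h)=\ell_j .$$

A larger $b$ gives action more benefit of the doubt. The rule is deterministic when $b$ is an integer. Write $\Delta_b$ for $\Delta_{r_b}$.

For any fixed rule $r$, let $W(r)$ be welfare when the incumbent best replies and, if indifferent, acts exactly when $x\ge k$. This convention matters only when indifference has positive probability.

**Proposition 1**

a. *For every $t\in(0,1)$ there is a unique $b(t)$ such that $\Delta_{b(t)}(t)=0$. The function $b(t)$ is continuous and strictly decreasing, and $\Delta_{b(t)}(x)$ is strictly increasing in $x$.*

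b. *Let $b^*=b(k)$ and $r^*=r_{b^*}$. Then $\Delta_{b^*}(x)=s(x-k)$ for some $s$ with $0<s\le1/\max\{k,1-k\}$. Under $r^*$ every type acts exactly when $x\ge k$, and*

$$W(r^*)=\bar v+\delta s\operatorname{Var}(v_\theta).\tag{4}$$

Proofs are collected in the appendix. We call $r^*$ the *calibrated rule*. It depends only on the cost of prevention and on what voters observe. From now on we assume that politicians are *mainly office motivated*, meaning that

$$\bar\lambda<s.$$

Under FK monitoring with $y>0$, formula (2) gives

$$
\Delta_b(x)=\begin{cases}b(2-y)x-1,&0\le b\le1,\\ (2-y)x-1+(b-1)y,&1\le b\le2,\\ 1-(3-b)(2-y)(1-x),&2\le b\le3.\end{cases}
$$

Hence $s=\min\{1/k,\;2-y,\;1/(1-k)\}\ge1$, and any $\bar\lambda<1$ is allowed.

Let $\tau=(1-y)/(2-y)$. The rule $r_2$ reelects the incumbent unless her policy is proved wrong, and it gives an office motivated incumbent the threshold $\tau$. This is how the voter behaves in FK's Proposition 1. The rule $r_1$ reelects her only if her policy is proved right, and it gives the threshold $1-\tau$. It appears in their Appendix 2.

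## 4. Forward looking voters

A forward looking voter elects the candidate from whom he expects more. A *forward looking equilibrium* is a pair $(\pi,r)$ with two properties. First, $\pi$ is a best reply to $r$. Second, at every record of positive probability, $r(h)=1$ if $E[w_\theta\mid h]>0$ and $r(h)=0$ if $E[w_\theta\mid h]<0$. We leave ties and off-path behavior unrestricted, so an upper bound on equilibrium welfare also holds under any refinement.

The next result describes the equilibria in a basic population. Let $\sigma$ be the probability that the incompetent type acts, and let $\alpha_S$ be the probability that the competent type acts in state $S$.

**Proposition 2** *In a basic population, up to equivalence of rules and null sets of signals, every forward looking equilibrium is of one of the following kinds. Each kind exists.*

a. *Uninformative: $\alpha_B=\alpha_G=\sigma$.*

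b. *Regular: the rule is $r_{b(p)}$, the competent type acts exactly when $x>p$, and $0<\alpha_G\le\sigma\le\alpha_B<1$. The ratio*

$$\frac{(1-p)(\sigma-\alpha_G)}{p(\alpha_B-\sigma)}\tag{5}$$

*equals $\ell_j$ if $j-1<b(p)<j$, and lies in $[\ell_{j+1},\ell_j]$ if $b(p)=j$.*

c. *Reversed: $(1-\pi,1-r)$ is a regular equilibrium.*

FK's two pooling outcomes are uninformative equilibria. The regular equilibrium arises because our voter also learns from the outcome. The incompetent type must randomize, since a policy that she avoided would certify competence. Her indifference fixes the competent type's threshold at $p$. Information is therefore used, but the threshold takes no account of the cost of prevention.

## 5. Voter Welfare

Call a deterministic rule $r_j$ *responsive* if

$$\Delta_j(0)-\bar\lambda k<0<\Delta_j(1)+\bar\lambda(1-k).\tag{6}$$

In words, an incumbent who knows the state and has the largest permitted concern for policy strictly prefers the right policy. Let $\mathcal R^*$ consist of the calibrated rule and the responsive deterministic rules. Neither $r_0$ nor $r_N$ is responsive, so $\mathcal R^*$ has at most $N$ members. Define

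$$\delta^*=\frac1{s\,k(1-k)}\ \ge\ \frac1{\min\{k,1-k\}}\ \ge\ 2 .$$

A finite set $\mathcal R$ of voting rules, backward looking or not, is *sufficient* if

$$\max_{r'\in\mathcal R}W(r')\ \ge\ W(\pi,r)$$

for every population and every forward looking equilibrium $(\pi,r)$ of that population. The best member may vary with the population, but the set may not.

**Proposition 3** *Fix the cost $k$, the distribution of records, a bound $\bar\lambda<s$, and $\delta>0$. A finite set of voting rules is sufficient if and only if $\delta\le\delta^*$ and the set contains an equivalent of every rule in $\mathcal R^*$. The set $\mathcal R^*$ is also sufficient when $\delta=0$.*

Under FK monitoring with $0<y<1$, we have $\mathcal R^*=\{r_1,r_2,r^*\}$ and

$$\delta^*=\max\Big\{\frac1k,\ \frac1{1-k},\ \frac1{(2-y)k(1-k)}\Big\}.$$

For example, if prevention costs one percent of the damage, the future may count a hundred times as much as the present.

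The conclusion is simplest when prevention always conceals the state ($y=1$) and politicians care only about office ($\bar\lambda=0$). Then $\mathcal R^*=\{r^*\}$, and $r^*$ reelects with probability equal to the voter's realized utility (1). For $\delta\le1/(k(1-k))$, this one rule does at least as well as every forward looking equilibrium in every population.

The idea behind sufficiency is as follows. A forward looking voter who randomizes is indifferent. He can therefore move his rule toward the calibrated one at no direct cost, until he reaches it or stops randomizing. Some incumbents respond by switching policy, and every switch is one that the voter wants in the first term. A switch at belief $x$ raises the policy payoff by $|x-k|$, and it changes that incumbent's probability of reelection by at most $s|x-k|$. She differs in value from the challenger by less than $k(1-k)$. The loss in selection thus cannot outweigh the gain in policy when $\delta\le\delta^*$.

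## 6. Voters with different preferences

In a basic population we can say exactly when the comparison is strict.

**Proposition 4** *Consider a basic population with $0\le\delta\le\delta^*$. Let $b'$ be the point of $[\lfloor b(p)\rfloor,\lceil b(p)\rceil]$ closest to $b^*$.*

a. *If $k\ne p$, then $r_{b'}\in\mathcal R^*$, and $\max\{W(r^*),W(r_{b'})\}$ strictly exceeds welfare in every forward looking equilibrium.*

b. *If $k=p$, every regular equilibrium yields exactly $W(r^*)$, and every backward looking rule other than $r^*$ yields strictly less.*

Consider FK monitoring with $0<y<1$. If $p$ and $k$ are both below $\tau$, as for a rare disaster that is cheap to prevent, then $b'=b^*$ and the calibrated rule suffices on its own. By part (b), an action neutral voter strictly prefers the regular equilibrium to $r_2$ unless $p=\tau$. FK's ranking for that voter thus depends on their assumption that outcomes are not used to infer competence.

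For an illustration of part (a), let $f$ be uniform, $q=1/2$, $y=1$, $k=3/4$ and $\delta=1$. The regular equilibrium yields $-63/1024$, because incumbents act far too often. The best forward looking equilibrium yields $0$ and involves no action at all. The calibrated rule yields $65/4096$.

We now turn to FK's own rules. They left open how these compare with pooling when the voter is not action neutral.

**Proposition 5** *Consider a basic population and FK monitoring with $0<y<1$.*

a. *Fix a best reply to $r_1$ or to $r_2$, and let $p_a=\Pr(B\mid a)$ and $p_{na}=\Pr(B\mid na)$. Then $p_{na}<p<p_a$. The policy payoff strictly exceeds that of both pooling outcomes if and only if $p_{na}<k<p_a$.*

b. *If $\delta\le\delta^*$ and $E_f[x\mid x<\tau]<k\le\tau<p<1-\tau$, then $W(r_2)$ strictly exceeds welfare in every forward looking equilibrium.*

Taking $k=p$ in part (a) recovers FK's Proposition 3 in this setting. Their backward looking voter uses $r_2$ when $p_a>k$ and $r_1$ when $p_a<k$. In terms of policy, a voter who is against action therefore prefers the first of these equilibria to both pooling outcomes, but prefers pooling on inaction to the second. A pro action voter prefers $r_2$ to both pooling outcomes exactly when $k>p_{na}$. Part (b) gives a range of pro action voters for whom FK's rule, unchanged, beats full rationality even after selection is counted.

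## 7. Conclusion

When politicians are mainly office motivated and the second term has weight at most $\delta^*$, the case for looking backward survives full Bayesian inference, arbitrary prevention costs and the value of selection. A short fixed list of rules suffices, and for positive weights no shorter list does. Our analysis assumes two policies, two states, a single election and an ex ante even contest. Incumbency advantages and repeated elections remain to be studied.

## Appendix: Proofs

We drop the subscript $\theta$ from $w$ and $\lambda$ when no confusion can arise.

**Proof of Proposition 1.** By (2), $\Delta_b(x)$ is jointly continuous, and it is affine in $b$ on each interval $[j-1,j]$. It is nondecreasing in $b$, strictly so for $x\in(0,1)$. Also $\Delta_0\equiv-1$ and $\Delta_N\equiv1$. Hence $b(t)\in(0,N)$ exists, is unique, and is continuous.

The slope of $\Delta_b$ in $x$ is $\sum_h\varphi_{r_b}(h)[P_B(h)-P_G(h)]$, which vanishes at $b=0$ and $b=N$. As $b$ crosses $[j-1,j]$, this slope strictly rises if $\ell_j>1$, stays constant if $\ell_j=1$, and strictly falls if $\ell_j<1$. It is therefore positive on $(0,N)$. It follows that $b(t)$ is strictly decreasing.

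The bound on $s$ follows from $|\Delta_{b^*}|\le1$ at $x=0$ and $x=1$. Under $r^*$ the gain from acting is $(s+\lambda)(x-k)$. So the policy payoff is $\bar v$ and the selection gain is $sE[w_\theta v_\theta]=s\operatorname{Var}(v_\theta)$. QED

**Proof of Proposition 2.** We begin with a lemma that holds in every population. Given $\pi$, put

$$m_B=E[w\pi x],\qquad m_G=-E[w\pi(1-x)],\qquad m=(m_B,m_G).$$

By (2) and (3),

$$
T(\pi,r)=m_B\Delta_r(1)-m_G\Delta_r(0)=\sum_h\varphi_r(h)\big[m_BP_B(h)-m_GP_G(h)\big]-m_B+m_G.\tag{7}
$$

***Lemma 1*** *The voter's equilibrium condition holds if and only if $r$ maximizes $T(\pi,\cdot)$. Every forward looking equilibrium falls under one of three cases:*

*(A) $m=0$.*

*(B) $m\ge0$, $m\ne0$, and $\Delta_r=\Delta_b$ for some $b$.*

*(C) $m\le0$, $m\ne0$, and $\Delta_r=-\Delta_b$ for some $b$.*

Proof. If $h$ shows action, then $E[w\mathbf 1_h]=m_BP_B(h)-m_GP_G(h)$. If it shows inaction, $E[w\mathbf 1_h]$ is the negative of this expression, because $E[wx]=E[w(1-x)]=0$. The expression is zero at records of probability zero. The first claim now follows from (7).

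Suppose that $m_B$ and $m_G$ have strictly opposite signs. Then all the brackets in (7) have the same strict sign, so $\Delta_r\equiv1$ or $\Delta_r\equiv-1$. Since $\lambda|x-k|<s\max\{k,1-k\}\le1$, all incumbents choose the same policy. This gives $m=0$, a contradiction.

Suppose that $m\ge0$ and $m\ne0$, and let $\ell=m_G/m_B\in[0,\infty]$. A rule maximizes (7) exactly when $\varphi_r=1$ at likelihood ratios above $\ell$ and $\varphi_r=0$ at ratios below $\ell$. Records with ratio $\ell$ have proportional vectors $(P_B(h),P_G(h))$. On these records we may therefore replace $\varphi_r$ by its average with weights $P_B(h)+P_G(h)$, without changing $\Delta_r$. The result is a rule $r_b$. If $m\le0$ and $m\ne0$, apply the same argument to $-m$ and $1-r$. QED

In a basic population, let

$$I=\int(x-k)^+f(x)\,dx-(p-k)^+>0.$$

Then $w=(1-q)I$ for the competent type and $w=-qI$ for the incompetent type, and

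$$m=q(1-q)I\cdot\big(p(\alpha_B-\sigma),\ (1-p)(\sigma-\alpha_G)\big).$$

Case (A) is thus the uninformative case. A constant rule together with a constant strategy is such an equilibrium.

In case (B), $\Delta_b$ has a root $t\in(0,1)$, since otherwise almost all incumbents choose the same policy and $m=0$. By Proposition 1, the competent type acts exactly when $x>t$, so $\alpha_G,\alpha_B\in(0,1)$. The inequality $m\ge0$ gives $\alpha_G\le\sigma\le\alpha_B$. The incompetent type therefore randomizes, and so $t=p$.

The ratio (5) equals $m_G/m_B$. By the proof of Lemma 1, the condition stated for it is necessary and sufficient for $r_{b(p)}$ to maximize $T$. The condition can be met, because

$$\alpha_B-\alpha_G=\frac{1}{p(1-p)}\int_p^1(x-p)f(x)\,dx>0,$$

and (5) takes every value in $[0,\infty]$ as $\sigma$ ranges over $[\alpha_G,\alpha_B]$.

Finally, the map $(\pi,r)\mapsto(1-\pi,1-r)$ changes the signs of $m$ and $\Delta_r$. As $\lambda=0$, it preserves equilibrium and exchanges cases (B) and (C). QED

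**Proof of Proposition 3.** Steps 1–3 prove sufficiency, and Steps 4–6 prove necessity. Put

$$g_r(\theta,x)=x-k+\delta w_\theta\Delta_r(x).$$

Then $W(\pi,r)=E[\pi g_r]$ and $E[g_r]=p-k$.

***Lemma 2*** *If $\delta\le\delta^*$ and $|\Delta_r(x)|\le s|x-k|$, then $g_r(\theta,x)$ has the same sign as $x-k$ and vanishes only if $x=k$.*

Proof. Convexity gives $(p-k)^+\le v_\theta\le p(1-k)$. This interval has length $\min\{p(1-k),k(1-p)\}\le k(1-k)$. Hence $|w_\theta|\le(1-q_\theta)k(1-k)$, and so $\delta s|w_\theta|<1$. QED

For Steps 1–3, let $0\le\delta\le\delta^*$ and let $(\pi,r)$ be a forward looking equilibrium. By (4), $W(r^*)\ge\bar v\ge(p-k)^+$.

*Step 1: cases (A) and (C).* In case (A) we have $T=0$, so $W(\pi,r)\le\bar v$. In case (C) we show that

$$W(\pi,r)\le(p-k)^+.\tag{8}$$

Suppose that $b\ge b^*$, so that $\Delta_r(x)\le-s(x-k)$. Wherever $\pi>0$,

$$0\le\Delta_r(x)+\lambda(x-k)\le(\lambda-s)(x-k).$$

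At such points $x\le k$ and $0\le\Delta_r(x)\le s(k-x)$, so $g_r\le0$ by Lemma 2. Thus $W(\pi,r)\le0$.

Suppose instead that $b<b^*$, so that $\Delta_r(x)\ge-s(x-k)$. Wherever $\pi<1$,

$$0\ge\Delta_r(x)+\lambda(x-k)\ge(\lambda-s)(x-k).$$

At such points $x\ge k$ and $-s(x-k)\le\Delta_r(x)\le0$, so $g_r\ge0$. Thus $W(\pi,r)=p-k-E[(1-\pi)g_r]\le p-k$. This proves (8).

*Step 2: case (B).* Let $b'$ be the point of $[\lfloor b\rfloor,\lceil b\rceil]$ closest to $b^*$. It lies between $b$ and $b^*$, and it is either $b^*$ or an integer. If $b$ is an integer, then $b'=b$. Otherwise the map $\beta\mapsto T(\pi,r_\beta)$ is affine on this interval and is maximized at the interior point $b$, so it is constant there. In both cases

$$W(\pi,r)=W(\pi,r_{b'}).\tag{9}$$

Let $\pi'$ be the best reply that defines $W(r_{b'})$. We claim that wherever $\pi\ne\pi'$,

$$(\pi'-\pi)(x-k)\ge0\quad\text{and}\quad|\Delta_{b'}(x)|\le s|x-k|.\tag{10}$$

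Write $A=\Delta_b(x)+\lambda(x-k)$ and $A'=\Delta_{b'}(x)+\lambda(x-k)$ for the two gains from acting.

If $b\le b^*$, then $A\le A'\le(s+\lambda)(x-k)$.

- For $x<k$, both gains are negative, so $\pi=\pi'=0$.
- For $x\ge k$, $\pi'=0$ implies $A'<0$ and hence $\pi=0$. So the strategies differ only where $\pi'=1$. There $A'\ge0$, which gives $-\lambda(x-k)\le\Delta_{b'}(x)\le s(x-k)$.

If $b>b^*$, then $A\ge A'\ge(s+\lambda)(x-k)$.

- For $x>k$, both gains are positive, so $\pi=\pi'=1$.
- For $x<k$, $\pi'=1$ implies $A'>0$ and hence $\pi=1$. So the strategies differ only where $\pi'=0$. There $A'\le0$, which gives $-s(k-x)\le\Delta_{b'}(x)\le\lambda(k-x)$.
- For $x=k$, we have $\pi'=1$. If $\pi<1$, then $A=A'=0$, so $\Delta_{b'}(k)=0$.

This proves (10). By (9), (10) and Lemma 2,

$$W(r_{b'})-W(\pi,r)=E\big[(\pi'-\pi)g_{r_{b'}}\big]\ge0.\tag{11}$$

The inequality is strict if, with positive probability, $\pi\ne\pi'$ and $x\ne k$.

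*Step 3: unresponsive rules are not needed.* It remains to treat case (B) when $b'\ne b^*$ is an integer that violates (6).

If $b'<b^*$, then $\Delta_{b'}(0)\le-sk$, so it is the second inequality in (6) that fails. The affine function $A$ is then negative at $x=0$ and nonpositive at $x=1$. Hence $\pi=0$ for all $x<1$. This gives $m_G=0$ and $T=m_B\Delta_b(1)\le0$.

If $b'>b^*$, then $\Delta_{b'}(1)\ge s(1-k)$, so the first inequality fails. Now $A$ is nonnegative at $x=0$ and positive at $x=1$. Hence $\pi=1$ for all $x>0$. This gives $m_B=0$ and $T=-m_G\Delta_b(0)\le0$.

In both cases $W(\pi,r)\le\bar v\le W(r^*)$. Thus $\mathcal R^*$ is sufficient, and so is any finite set that contains equivalents of its members.

For necessity, let $\delta>0$. We need one more lemma. In a basic population, define

$$J(r)=\int\Delta_r(x)^+f(x)\,dx-\Delta_r(p)^+\ge0.$$

Since $\lambda=0$, every best reply $\pi$ to $r$ has $\pi\Delta_r=\Delta_r^+$. Therefore

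$$T(\pi,r)=q(1-q)I\,J(r),\qquad W(r)\le\bar v+\delta q(1-q)I\,J(r).\tag{12}$$

The inequality is an equality for $r=r^*$.

***Lemma 3*** *In a basic population, $J(r)\le J(r_{b(p)})$, with equality if and only if $\Delta_r=\pm\Delta_{b(p)}$.*

Proof. Since $\Delta_r$ is affine and $f$ has mean $p$, $J$ is unchanged if positive parts are replaced by negative parts. Thus $J(1-r)=J(r)$, and we may assume that $\Delta_r$ is nondecreasing.

Let $D=\Delta_{b(p)}$ and $\ell=\ell_{\lceil b(p)\rceil}$. By (2), $r_{b(p)}$ maximizes $\Delta_r(1)-\ell\Delta_r(0)$ over all rules, or maximizes $-\Delta_r(0)$ if $\ell=\infty$. Hence no rule has both $\Delta_r(1)>D(1)$ and $\Delta_r(0)<D(0)$.

Suppose that $\Delta_r(p)\le0=D(p)$. The first of those two inequalities would imply the second, so $\Delta_r(1)\le D(1)$. Then $\Delta_r\le D$ on $[p,1]$ and $\Delta_r\le0$ on $[0,p]$. Thus $J(r)=\int\Delta_r^+f\le\int D^+f$. Since $f>0$, equality requires $\Delta_r=D$ on $(p,1)$, and hence everywhere.

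Suppose that $\Delta_r(p)>0$. The second inequality would now imply the first, so $\Delta_r(0)\ge D(0)$. Then $\Delta_r\ge D$ on $[0,p]$ and $\Delta_r>0$ on $[p,1]$. Thus $\Delta_r^-\le D^-$, with strict inequality just below $p$, and $J(r)=\int\Delta_r^-f<\int D^-f$. QED

*Step 4: the calibrated rule is necessary.* Take a basic population with $p=k$. A regular equilibrium uses $r^*$ and has policy payoff $\bar v$, so it yields $W(r^*)$. By (12) and Lemma 3, every rule with $\Delta_r\ne\pm\Delta_{b^*}$ yields strictly less. A rule with $\Delta_r=-\Delta_{b^*}$ has the same selection gain but a negative policy payoff, so it also yields strictly less.

*Step 5: each responsive rule $r_j$ is necessary.* Take $p=1/2$ and two equally likely types, both with $\lambda=\bar\lambda$. Type 1 observes the state. Type 2 observes a binary signal. Let $e_S>0$ be the joint probability that the state is $S$ and her signal indicates the other state. Choose these probabilities so that

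$$\ell_{j+1}<e_G/e_B<\ell_j .$$

Let $\pi$ be the strategy of following one's signal. For small $e_B$ and $e_G$, it maximizes each type's policy payoff. By (6) and continuity, it is also the strict best reply to $r_j$. Direct calculation gives

$$w_1=-w_2=\omega:=\tfrac12\big[(1-k)e_B+ke_G\big],\qquad m=\tfrac{\omega}{2}(e_B,e_G).$$

By (7), $r_j$ is the unique maximizer of $T(\pi,\cdot)$. So $(\pi,r_j)$ is a forward looking equilibrium. Since a constant rule has $T=0$, we also have $W(\pi,r_j)\ge\bar v$. Take the errors small enough that $\delta\omega<\min\{k,1-k\}/4$.

Let $r$ be any rule not equivalent to $r_j$, and let $\pi'$ be the pure best reply that defines $W(r)$. Suppose that type 1 chooses the wrong policy in some state. Then the policy payoff is at most $\bar v-\min\{k,1-k\}/4$ and the selection gain is at most $\omega$. Hence $W(r)<\bar v$.

Otherwise $\pi'$ agrees with $\pi$ for type 1. Type 2 weakly prefers $\pi'$ to $\pi$, although $\pi$ maximizes her policy payoff. Hence $E[\pi'\Delta_r\mid\theta=2]\ge E[\pi\Delta_r\mid\theta=2]$. Since $w_2<0$,

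$$T(\pi',r)\le T(\pi,r)<T(\pi,r_j).$$

In both cases $W(r)<W(\pi,r_j)$.

*Step 6: no finite set is sufficient when $\delta>\delta^*$.* Choose a bounded positive density $f_0$ with mean $k$, and a probability $q<1$, such that

$$\delta s\,qI_0>1,\qquad\text{where } I_0=\int(x-k)^+f_0(x)\,dx .$$

This is possible because $I_0$ approaches $k(1-k)$ as the mass of $f_0$ concentrates near $0$ and $1$. Let $W_0$ be the value of $W(r^*)$ in this basic population.

Now let $f_\varepsilon$ put weight $1-\varepsilon$ on $f_0$ and weight $\varepsilon$ on the uniform density on $[k,1]$. Its mean is $p=k+\varepsilon(1-k)/2$. Let $(\pi,r)$ be a regular equilibrium of the basic population with density $f_\varepsilon$.

As $\varepsilon\downarrow0$, $b(p)$ rises strictly to $b^*$. So for small $\varepsilon$, $b(p)$ is not an integer and $b^*\in[\lfloor b(p)\rfloor,\lceil b(p)\rceil]$. Equation (9) did not use the bound on $\delta$, so it holds with $b'=b^*$. Consequently

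$$
W(r^*)-W(\pi,r)=q\big[1+\delta s(1-q)I\big]\int_k^p(x-k)f_\varepsilon(x)\,dx+(1-q)(1-\delta sqI)(1-\sigma)(p-k).
$$

The first term is $O(\varepsilon^2)$. In the second term, $I\to I_0$, and

$$1-\sigma\ \ge\ 1-\alpha_B\ =\ \frac1p\int_0^p xf_\varepsilon(x)\,dx$$

stays bounded away from zero. The second term is therefore negative and of exact order $\varepsilon$. Thus $W(\pi,r)>W(r^*)$ for small $\varepsilon$, and $W(\pi,r)\to W_0$.

Consider any fixed rule $r'$. If $\Delta_{r'}=\pm\Delta_{b^*}$, then (12) gives $W(r')\le W(r^*)<W(\pi,r)$ for small $\varepsilon$. Otherwise, by Lemma 3 applied to $f_0$, the upper bound in (12) converges to a number strictly below $W_0$. So again $W(r')<W(\pi,r)$ for small $\varepsilon$. For a finite set of rules, one value of $\varepsilon$ works for all of them. QED

**Proof of Proposition 4.** (a) An uninformative equilibrium yields $\sigma(p-k)$, and a reversed equilibrium satisfies (8). Both therefore yield at most $(p-k)^+<\bar v\le W(r^*)$. In a regular equilibrium the incompetent type randomizes at $x=p\ne k$, whereas $\pi'$ is pure. So (11) is strict.

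Finally, $b'=b(t)$ for some $t$ between $p$ and $k$. Hence $\Delta_{b'}(0)<0<\Delta_{b'}(1)$, and $r_{b'}$ is either calibrated or responsive.

(b) The first assertion follows as in Step 4. If $b\ne b^*$, then $\Delta_b(k)\ne0$, so the competent type chooses the wrong policy on an interval of beliefs next to $k$. The policy payoff is then strictly below $\bar v$. By Lemma 3, the selection gain is no larger than under $r^*$. QED

**Proof of Proposition 5.** (a) The competent type uses a threshold $t\in\{\tau,1-\tau\}\subset(0,1)$, so both policies occur. Moreover,

$$\Pr(a)(p_a-p)=E[\pi(x-p)]=q\int_t^1(x-p)f(x)\,dx>0,$$

which gives $p_{na}<p<p_a$. Pooling on $na$ has policy payoff $0$, and pooling on $a$ has policy payoff $p-k$. The payoff $E[\pi(x-k)]$ exceeds these by $\Pr(a)(p_a-k)$ and $\Pr(na)(k-p_{na})$, respectively.

(b) Here $1<b(p)<2\le b^*$, so $b'=2$. By the proof of Proposition 4(a), $r_2$ is strictly better than every regular equilibrium, and all other equilibria yield at most $p-k$. Under $r_2$ the incompetent type acts, so $p_{na}=E_f[x\mid x<\tau]<k$. By part (a), the policy payoff under $r_2$ exceeds $p-k$. By (12), its selection gain is nonnegative. QED
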